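# The Sample Cost of Ternary Weights Under k-Blocking Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples a polynomial-time algorithm needs to learn a stochastic perceptron with weights in $\{-1,0,+1\}$, and to return weights of the same kind, under a $k$-blocking distribution. Suppose that each input takes either value with probability at least $\alpha$ given the others. For large $k$ and small $\alpha$, we prove that $n^{O(1)}(1/\epsilon)^{e}$ examples cannot suffice unless $e=\Omega(k/\alpha)$ or NP = RP. This holds even for noiseless targets and a known distribution, and we show that the order $k/\alpha$ is exact. In contrast, a fixed polynomial suffices if either the time or the weights are unrestricted. With no bound on the bias, returning a perceptron of the class is NP-hard already under a first order Markov chain.

## 1 INTRODUCTION

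Perceptrons are PAC learnable under every input distribution, but the problem becomes NP-hard if the learner must return weights in $\{0,1\}$ (Pitt and Valiant, 1988). Stochastic perceptrons with small integer weights can likewise be learned under every distribution if real weights may be returned (Kalai and Sastry, 2009; Kakade et al., 2011). Algorithms that return discrete weights rely on the distribution, for instance on independence of the inputs (Golea and Marchand, 1993).

Marchand and Hadjifaradji (1995) proposed the *k-blocking* distributions as a family broad enough to be realistic and narrow enough to exclude such hardness. Their algorithm reads each weight from a conditional influence, and their stated sample size grows like $(n/\epsilon)^{2k+4}$. The exponent is curious, since the statistical complexity of the class does not depend on $k$. Is its growth an artifact of the method, or must every fast algorithm pay for dependence with extra examples?

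Our main result is that it must, and that the price also involves the least conditional probability $\alpha$ of an input value. For all sufficiently large $k$ and small $\alpha$, and assuming NP $\ne$ RP, the best exponent of $1/\epsilon$ attainable in polynomial time is
$$\Theta(k/\alpha).$$
Theorem 1 is the lower bound, and Theorem 2 shows that it is tight. The ratio compares two variances. In our hard distributions, the target's weighted sum fluctuates with variance about $\alpha$ per block of $k$ inputs, and it is NP-hard to exclude that every useful ternary sum has variance about $k$ per block.

Letting $\alpha$ tend to 0 shows that, for large $k$, the guarantee stated in 1995 cannot be met with hypotheses of the kind used there unless NP = RP. Section 3 identifies the lemma that fails. For hypotheses with a monotonic activation, Theorem 3 gives hardness even for first order Markov chains, which are 2-blocking.

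Tradeoffs between time and sample size have been derived from cryptographic and average-case assumptions (Decatur, Goldreich and Ron, 2000; Daniely, Linial and Shalev-Shwartz, 2013). The closest work is that of Blanc et al. (2025), who derive them from worst-case hardness. We share their idea that a reduction needs correct labels only on the examples that the learner sees. Their bounds hold for arbitrary hypotheses, which is impossible in our setting. However, their classes are built from NP certificates, and their polynomial gaps use exponential-time assumptions. We obtain gaps of arbitrarily large degree for a standard class, with a tight exponent, from NP $\ne$ RP alone. Recent work on learning under graphical models (Chandrasekaran et al., 2026) assumes high temperature and does not return discrete weights.

## 2 DEFINITIONS

Inputs $\mathbf x\in\{-1,+1\}^n$ are drawn from a distribution $D$. A vector is *ternary* if its entries lie in $\{-1,0,+1\}$. A *stochastic perceptron* gives $\mathbf x$ the label $\sigma=1$ with probability $c(\mathbf x)=f(\mathbf w\cdot\mathbf x)$, and $\sigma=0$ otherwise. Here $\mathbf w$ is ternary and $f:\mathbb Z\to[0,1]$ is monotonic. Negating $\mathbf w$ if necessary, we take $f$ nondecreasing. The target is *noiseless* if $f$ takes only the values 0 and 1. The error of a hypothesis is $err(h,c)=E|h(\mathbf x)-c(\mathbf x)|$.

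**Definition 1** *A table hypothesis has the form $h(\mathbf x)=h'(\mathbf u\cdot\mathbf x)$, with $\mathbf u$ ternary and $h'$ any table of values in $[0,1]$. It is proper if $h'$ is monotonic.*

The algorithm of Marchand and Hadjifaradji returns table hypotheses.

**Definition 2** *An efficient learner for a family of distributions returns, for every target and every $D$ in the family, a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$, in time polynomial in $(n,1/\epsilon,1/\delta)$. The polynomial may depend on the family.*

In the lower bounds, $\delta=1/10$. The letter $C$ denotes an absolute constant that may change between occurrences. The constants $C_0,C_1,C_2$ are fixed absolute integers.

## 3 UNBIASED K-BLOCKING DISTRIBUTIONS

**Definition 3** *A blocking set for $x_i$ is a set of other variables given which $x_i$ is independent of the rest. A distribution is k-blocking if its minimal blocking sets have size at most $k$. It is $\alpha$-unbiased (Klivans and Meka, 2017) if every variable takes each value with probability at least $\alpha$, given any setting of the others.*

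For a positive distribution $p$, the *blocking graph* joins $i$ and $j$ when the law of $x_i$, given all other variables, depends on $x_j$. This relation is symmetric, because it says that the mixed difference of $\ln p$ in these two variables is not identically zero. The neighbors of a variable form its unique minimal blocking set, so $k$-blocking means degree at most $k$. Pairwise nonadjacent variables are independent given all the remaining ones.

Such distributions can have long-range order. Fix polynomial-time constructible graphs $H_M$ on $M$ vertices, of bounded degree, in which at least $\gamma_1\min(|S|,M-|S|)$ edges leave each vertex set $S$, for an absolute $\gamma_1>0$ (Alon, 2021). Fix a rational $\omega>0$ with $\omega^{\gamma_1/4}\le1/4$. Let $\nu$ be the Ising distribution on $\mathbf z\in\{-1,+1\}^M$ that has a factor $\omega$ for each edge whose ends disagree.

**Property 1** *Under $\nu$, we have $|\sum_v z_v|\ge M/2$ with probability at least $1-2^{-M}$.*

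**Proof:** Every other configuration cuts at least $\gamma_1M/4$ edges, so it has weight at most $4^{-M}$. The total weight is at least 1. $\square$

Lemma 4 of Marchand and Hadjifaradji asserts that any set of weights can be deleted, with a shift of threshold, at a cost bounded by the sum of their blocked influences. Take the majority function under $\nu$, with $M$ odd. Each setting of a blocking set has probability at least $1/C$, so every blocked influence is at most $C2^{-M}$ by Property 1. Yet deleting all the weights leaves a constant, whose error is $1/2$. The lemma therefore fails for dependent inputs, even with $k$ and $\alpha$ constant. Koehler et al. (2024) discuss this kind of failure of influence inequalities at low temperature.

## 4 A LOWER BOUND ON THE NUMBER OF EXAMPLES

We will label examples by the phase of $\nu$, which a reduction can compute. The inputs are arranged so that a ternary sum can read the phase accurately only if a hard linear system has a good solution. The system is made homogeneous with an expander, in the manner of Papadimitriou and Yannakakis (1991).

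**Lemma 1** *There are an integer $\Delta$ and a $\gamma>0$ for which the following problem is NP-hard. We are given $M$ and an integer matrix $G$ with at most $\Delta M$ rows and between $M$ and $\Delta M$ columns. Every row and column has $\ell_1$ norm at most $\Delta$. We must distinguish:*

- *YES: some ternary $\mathbf y$ has $G\mathbf y=0$ and $y_1=\dots=y_M=1$.*
- *NO: every ternary $\mathbf y$ has $\|G\mathbf y\|^2\ge\gamma\sum_{v\le M}|y_v|$.*

**Proof:** Consider 3CNF formulas with $M$ clauses in which each variable occurs five times. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma_0M$ clauses (Feige, 1998).

Take an unknown $p_i$ for each variable, and unknowns $o_j,s_j,t_{j1},t_{j2},t_{j3}$ for each clause. The $o_j$ are the first $M$ columns. Writing $\pm p_i$ for the $a$th literal of clause $j$, impose
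$$\pm p_i+o_j-2t_{ja}=0,\qquad t_{j1}+t_{j2}+t_{j3}+s_j-2o_j=0 .$$
Also impose $o_j-o_{j'}=0$ on the edges of $H_M$. A satisfying assignment, written with $p_i=\pm1$, extends to a ternary solution with all $o_j=1$.

In the other case, take any ternary vector. After negating it if necessary, $S=\{j:o_j=1\}$ has size at least $\frac12\sum_j|o_j|$. If $|S|\le(1-\gamma_0/2)M$, at least $\gamma_1\gamma_0|S|/2$ edge equations fail. Otherwise the assignment "true iff $p_i=1$" falsifies at least $\gamma_0M/2$ clauses of $S$. The four equations of such a clause cannot all hold. They would force its $p_i$ to be odd, then its $t_{ja}$ to vanish, and then $s_j=2$. Each failed equation contributes at least 1 to $\|G\mathbf y\|^2$. $\square$

The construction has three parameters: an integer $q$ larger than an absolute constant, and numbers $0<\rho\le\lambda\le1/4$. Eventually $q$ will be of order $k$ and $\lambda$ of order $\alpha$. Put $Q=6(\Delta q+1)$ and $\ell=2(\Delta+1)$.

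Each column of $G$ receives a *block* $\mathbf b$ of $Q$ bits whose sum is almost frozen. Let $j(\mathbf b)$ be its number of $+1$ entries.

**Lemma 2** *For the integers $T\in[Q/3,2Q/3]$ there are permutation-invariant distributions $K_T$ on $\{-1,+1\}^Q$ with the following properties. The count $j$ has mean $T$ and variance at most $C\lambda$, and equals $T$ with probability at least $1/2$. Flipping one bit, or changing $T$ by 1, changes $K_T(\mathbf b)$ by a factor at most $C/\lambda$.*

**Proof:** Let $P_\pm(\mathbf b)$ be proportional to $8^{-|j-T|}$ on the set where $\pm(j-T)>0$. At each step of $j$ away from $T$, the number $\binom Qj$ at most doubles. Hence, under $P_\pm$, the probabilities of $|j-T|=1,2,\dots$ fall by a factor at least 4 at each step. So $|j-T|$ has a mean $m_\pm\in[1,4/3]$ and a bounded second moment.

Give mass $\lambda/m_\pm$ to $P_\pm$, and spread the rest uniformly over $\{j=T\}$. The claims about $j$ follow. Since $\binom Q{T\pm1}/\binom QT\in[1/3,2]$, the probability $K_T(\mathbf b)$ is within a constant factor of
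$$\lambda^{1[j\ne T]}\,8^{-|j-T|}\Big/\binom QT ,$$
which gives the last claim. $\square$

Each row of $G$ will move several blocks together. If a single bit controlled this motion, flipping it could cost $\lambda^\Delta$, and we would lose the linear dependence on $1/\alpha$. We therefore spread each unit of motion over $\ell$ flips.

A *register* has $2\ell q$ bits. Let $r$ be its number of $+1$ entries minus $\ell q$, and let $\langle r\rangle$ be the distance from $r/\ell$ to the nearest integer. The content of the register has probability proportional to $\lambda^{2\langle r\rangle}$. A *reading* of the register is a random integer $\xi\in[-q,q]$, with probability proportional to $\lambda^{|\xi-r/\ell|}$. Let $\mu(r)$ and $\vartheta(r)$ be the mean and variance of a reading, given $r$.

**Lemma 3** *One flip changes the probability of the content, and the conditional probability of each reading, by a factor at most $\lambda^{-2/\ell}$. Moreover,*
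$$E\mu(r)=0,\qquad E\mu(r)^2\ge q/C,\qquad \vartheta(r)\le C,\qquad E\vartheta(r)\le C\lambda .$$

**Proof:** A flip moves $r/\ell$ by $1/\ell$. The weight of the content changes by at most $\lambda^{-2/\ell}$. The weight of a reading and its normalizing sum each change by at most $\lambda^{-1/\ell}$. Symmetry gives $E\mu(r)=0$.

Let $\xi_0$ be an integer nearest to $r/\ell$. Comparison with the weight of $\xi_0$ shows that $\xi$ has probability at most $\lambda^{|\xi-\xi_0|-2\langle r\rangle}$. Thus
$$\vartheta(r)\le E[(\xi-\xi_0)^2\mid r]\le C\lambda^{1-2\langle r\rangle}\le C. \tag{1}$$
Let $U$ be the uniform distribution on contents, and $Z=E_U\lambda^{2\langle r\rangle}\le1$. By unimodality, $U(r=\ell i)\ge U(\ell i\le r<\ell i+\ell)/\ell$ for integers $i\ge0$. Hence $Z\ge1/(2\ell)$, and (1) gives $E\vartheta(r)\le C\lambda/Z\le C\lambda$.

The same comparison and the central limit theorem give
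$$\Pr(r/\ell\ge\sqrt q)\ge U(r\ge\ell\lceil\sqrt q\,\rceil)/\ell\ge1/C .$$
Since $|\mu(r)-r/\ell|\le C$ by (1), we obtain $E\mu(r)^2\ge q/C$. $\square$

**Distribution $D_G$**

1. Draw $\mathbf z$ from $\nu$. Independently, draw one register for each row $i$, with value $r_i$.
2. Do the following independently for each column $v$. Take a fresh reading $\xi_{iv}$ of each register with $G_{iv}\ne0$. If $v\le M$, let $\zeta_v=z_v$ with probability $\rho$; in all other cases let $\zeta_v=0$. Draw $\mathbf b_v$ from $K_{T_v}$, where
$$T_v=Q/2+\sum_iG_{iv}\xi_{iv}+\zeta_v\in[Q/3,2Q/3].$$
3. Mask each bit of $\mathbf z$ and of the registers by replacing it with a uniformly random pair of bits having that product.

The input $\mathbf x$ consists of the blocks and the pairs. Its length $n$ does not depend on $\rho$, and $M\le n\le CqM$.

**Property 2** *For an absolute constant $C_1$, the distribution $D_G$ is $C_1q$-blocking and $(\lambda/C_1)$-unbiased.*

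**Proof:** Up to a constant, the probability of $\mathbf x$ is a product of one factor for each edge of $H_M$, one for each register, and one for each block given $\mathbf z$ and the registers. Each factor involves at most $Cq$ variables, and each variable occurs in at most $C$ factors. This bounds the degree.

It remains to show that any flip changes the product by a factor at most $C/\lambda$. For a bit of a block this follows from Lemma 2, since the block's factor is a mixture of the $K_T$. Flipping $z_v$ changes the product by at most $C$, because $(1-\rho)K_T+\rho K_{T\pm1}$ lies between $K_T/2$ and $CK_T$. Flipping a register bit affects its own factor and at most $\Delta$ blocks. By Lemma 3, the total change is at most $\lambda^{-2(\Delta+1)/\ell}=1/\lambda$. $\square$

For a ternary $\mathbf u$, let $\bar u_v$ and $s_v^2$ be the mean and variance of its $Q$ entries on block $v$. Given $\mathbf z$ and the registers, the blocks and pairs are independent, and each bit of a pair has mean zero. By Lemma 2,
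$$\mathbf u\cdot\mathbf x=W_0+W_1+W_2,\qquad W_0=2\rho\sum_{v\le M}\bar u_vz_v,\qquad W_1=2\sum_i(G\bar{\mathbf u})_i\,\mu(r_i), \tag{2}$$
where $W_2$ is conditionally a sum of independent centered terms, one for each block and each pair. All terms of $W_1$ and $W_2$ are bounded by $2Q$ in absolute value.

To show that this noise can cancel the signal $W_0$, we use a standard tilting estimate.

**Lemma 4** *Let $S$ be a sum of at most $n$ independent centered variables bounded by $B$ in absolute value, and let $V$ be its variance. If $|t|\le V/(8B)$, then (with $0/0=0$)*
$$\Pr(|S-t|\le20B)\ge\frac{\exp(-8t^2/V)}{C\sqrt n}.$$

**Proof:** Assume $V>0$, and tilt the distribution by $e^{\theta S}$. For $|\theta|\le1/B$, each summand has density at least $e^{-2}$ relative to its original law. So the tilted variance, which is the derivative of the tilted mean, is at least $V/8$. The mean therefore equals $t$ for some $|\theta|\le8|t|/V$.

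Let $s\le B\sqrt n$ be the standard deviation at this tilt. If $s\le14B$, Chebyshev's inequality gives the window a tilted probability at least $1/2$. Otherwise the window has Gaussian mass at least $5.6B/s$, and the Berry–Esseen error is at most $2B/s$ at each end. Its tilted probability is then at least $1/\sqrt n$. On the window, undoing the tilt multiplies probabilities by $e^{-\theta S}Ee^{\theta S}\ge e^{-\theta t-20}$. $\square$

Define the *phase* of an input by $\phi(\mathbf x)=1[\sum_vz_v>0]$.

**Lemma 5** *There is an absolute constant $C_2$, and there are $\rho_0,\beta>0$ depending only on $q$ and $\lambda$, such that the following holds for $\rho\le\rho_0$ and $M>164Q$.*

- *In the YES case, some noiseless target has $\Pr(c\ne\phi)\le2^{-M}+\exp(-\rho^2M/(C_2\lambda))$.*
- *In the NO case, every table hypothesis has $err(h,\phi)\ge n^{-\beta}\exp(-C_2\rho^2M/q)$.*

**Proof:** In the YES case, put weight $y_v$ on all of block $v$ and weight 0 on the pairs. Let $c=1[\mathbf w\cdot\mathbf x>0]$. In (2) we have $W_0=2\rho\sum_vz_v$ and $W_1=0$.

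The conditional variance of $j(\mathbf b_v)$ is at most $C\lambda+\rho+\sum_iG_{iv}^2\vartheta(r_i)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain, for $|\theta|\le1/(CQ)$,
$$E[e^{\theta W_2}\mid\mathbf z]\le E\exp\Big(C\theta^2\big(\lambda M+\sum_i\vartheta(r_i)\big)\Big)\le\exp(C'\theta^2\lambda M),$$
with $C'$ absolute. The last step uses Lemma 3 and the independence of the registers. For $\rho\le\rho_0$ we may take $\theta=\pm\rho/(2C'\lambda)$. Each tail of $W_2$ beyond $\rho M$ then has probability at most $\exp(-\rho^2M/(4C'\lambda))$. By Property 1, $|W_0|\ge\rho M$ except with probability $2^{-M}$. This proves the first claim.

In the NO case, fix $\mathbf u$ and put $\Lambda=\sum_{v\le M}|\bar u_v|\le M$. Choose each $y_v$ independently and uniformly among the entries of $\mathbf u$ on block $v$. Lemma 1 gives
$$\gamma\Lambda\le E\|G\mathbf y\|^2\le\|G\bar{\mathbf u}\|^2+\Delta^2\sum_vs_v^2. \tag{3}$$
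By Lemma 3, $W_1$ has variance at least $q\|G\bar{\mathbf u}\|^2/C$. Given $T_v=T$ and $j(\mathbf b_v)=T$, block $v$ is a sample without replacement. Its contribution to $\mathbf u\cdot\mathbf x$ then has variance $4T(Q-T)s_v^2/(Q-1)$. Since $j(\mathbf b_v)=T_v$ with probability at least $1/2$, the conditional variance of $W_2$ is always at least $\frac49Q\sum_vs_v^2$. By (3), one of these two lower bounds is at least $q\Lambda/C$.

Fix $\mathbf z$, and note that $|W_0|\le2\rho\Lambda$. Apply Lemma 4 with $B=2Q$, first to $W_1$ and then to $W_2$ given the registers. Use $t=-W_0$ for the sum with the large variance, and $t=0$ for the other. This is permitted for $\rho\le\rho_0$, and yields
$$\Pr(|\mathbf u\cdot\mathbf x|\le80Q\mid\mathbf z)\ge\frac{\exp(-C\rho^2M/q)}{Cn}. \tag{4}$$

Let $s\in\{0,1\}$ have the parity of the number of nonzero entries of $\mathbf u$. Consider an input with $|\mathbf u\cdot\mathbf x|\le80Q$ and $\sum_vz_v\ge M/2$. At most $41Q$ flips turn it into an input with $\mathbf u\cdot\mathbf x=s$, and its phase remains 1. These flips multiply the probability by at least $(\lambda/C_1)^{41Q}$, and each resulting input has at most $(n+1)^{41Q}$ preimages.

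Since $\Pr(\sum_vz_v\ge M/2)\ge1/4$, it follows from (4) that
$$\Pr(\mathbf u\cdot\mathbf x=s,\ \phi=1)\ge n^{-\beta}\exp(-C_2\rho^2M/q).$$
The same bound holds for $\phi=0$. Whatever the value of $h'(s)$, the error is at least the smaller of these two probabilities. $\square$

The two exponents in Lemma 5 differ by a factor of order $q/\lambda$. This gives our main result.

**Theorem 1** *There are absolute constants $C_0$, $k_0$ and $\alpha_0>0$ with the following property. Fix $k\ge k_0$ and $0<\alpha\le\alpha_0$. Suppose that an efficient learner for the $\alpha$-unbiased k-blocking distributions returns table hypotheses and uses*
$$O\big(n^a(1/\epsilon)^{k/(C_0\alpha)}\big)$$
*examples, for some constant $a$. Then NP = RP. This holds even if the target is noiseless and the learner is given the blocking sets and all the factors of the distribution.*

**Proof:** Let $q=\lfloor k/C_1\rfloor$, and let $\lambda\in[C_1\alpha,2C_1\alpha]$ be the $\ell$th power of a rational. By Property 2, $D_G$ belongs to the learner's family. Put
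$$\kappa=\frac{k}{4C_1^2C_2\alpha}\le\frac q{C_2\lambda},\qquad C_0=40C_1^2C_2^2 .$$
Choose $k_0$ and $\alpha_0$ so that $q$ and $\lambda$ are admissible and $\kappa>5C_2$. Fix an integer $A$ with $C_2A\ge\beta+1$ and $A\kappa/2\ge a+1$.

Take an instance of Lemma 1. We may assume that $M$ is large, since bounded instances can be solved directly. Set $\epsilon=n^{-5C_2A}$, and choose $\rho$ to be a power of $1/2$ with
$$qA\ln n\le\rho^2M\le4qA\ln n .$$
Then $\rho\to0$ as $M$ grows, so Lemma 5 applies.

A ferromagnetic Ising distribution with no external field can be sampled to any inverse polynomial variation distance in polynomial time (Randall and Wilson, 1999). Hence so can $D_G$, and we make the total sampling error $o(1)$. Run the learner, within its time bound, on inputs from $D_G$ labeled by $\phi$. It uses $O(n^{a+A\kappa/2})$ examples.

In the YES case, $\Pr(c\ne\phi)\le2n^{-A\kappa}\le\epsilon$. With probability $1-O(1/n)$, every label given to the learner therefore agrees with $c$. So with probability $0.9-o(1)$ it returns an $h$ with $err(h,\phi)\le2\epsilon$.

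In the NO case, every table hypothesis has $err(h,\phi)\ge n^{-\beta-4C_2A}\ge10\epsilon$.

Estimate this error from $O(\epsilon^{-2})$ fresh inputs, and accept if a table hypothesis was returned with estimate at most $5\epsilon$. This decides the instance in randomized polynomial time. Thus NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). $\square$

An efficient learner for *all* $k_0$-blocking distributions would have an exponent independent of $\alpha$. Theorem 1 therefore excludes such a learner with table hypotheses, unless NP = RP.

## 5 THE EXPONENT IS TIGHT

Let $D$ be $\alpha$-unbiased, and suppose that its blocking graph can be colored with $\chi$ colors. For a $k$-blocking distribution we may take $\chi=k+1$. We attain the exponent $O(\chi/\alpha)$, whatever the degree.

The key point is that a deep valley in the distribution of $\mathbf w\cdot\mathbf x$ must be wide. The proof conditions on everything outside a color class, a device from local limit theorems for Gibbs fields (Dobrushin and Tirozzi, 1977).

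**Lemma 6** *Prescribe values for $d\ge1$ variables, and let $J$ count those that take their prescribed value. For integers $j_1\le j\le j_2$,*
$$\Pr(J=j)\ge\frac{\min\{\Pr(J=j_1),\Pr(J=j_2)\}^2}{(n+1)^3}\exp\Big(-\frac{8\chi(j_2-j_1)^2}{\alpha d}\Big).$$

**Proof:** We may assume $0\le j_1<j<j_2\le d$ and, by symmetry, $j\le d/2$. Put $t=j-j_1$.

Counting single flips gives $(i+1)\Pr(J=i+1)\ge\alpha(d-i)\Pr(J=i)$. Hence $\Pr(J=j)\ge\alpha^t\Pr(J=j_1)$. Since $\alpha^t\ge e^{-t/\alpha}$, this settles the case $t>d/(4\chi)$.

Now let $t\le d/(4\chi)$. When $J=j_1$, at least $d/2$ of the $d$ variables miss their prescribed value. So there is a color class $A$ of these variables for which the event
$$\mathcal E=\{J=j_1,\text{ and at least }d/(2\chi)\text{ variables of }A\text{ miss}\}$$
has probability at least $\Pr(J=j_1)/n$.

Condition on a setting of the variables outside $A$ that is compatible with $\mathcal E$. The count $S$ within $A$ is now a sum of independent Bernoulli variables with parameters in $[\alpha,1-\alpha]$. The events $\mathcal E$ and $J=j$ become $S=s$ and $S=s+t$, where $|A|-s-t\ge d/(4\chi)$.

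Let $\psi(\theta)=\ln Ee^{\theta S}$. Choose $\theta$ with $\psi'(\theta)=s+t$, and put $I=\theta(s+t)-\psi(\theta)$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). Applied to the tilted law, this gives the first of the inequalities
$$\Pr(S=s+t)\ge\frac{e^{-I}}{n+1},\qquad\Pr(S=s)\le e^{-I+\theta t}.$$
The second holds because tilted probabilities are at most 1.

Put $V=\alpha d/(4\chi)$. If $\theta>0$, the tilted parameters are at least $\alpha$ throughout $[0,\theta]$, so $\psi''\ge\alpha(|A|-s-t)\ge V$ there. Then $I=\int_0^\theta y\psi''(y)\,dy\ge V\theta^2/2$, and so $2\theta t\le I+2t^2/V$. This last inequality is immediate if $\theta\le0$, since $I\ge0$. In both cases,
$$\Pr(S=s+t)\ge\Pr(S=s)^2\,e^{-2t^2/V}/(n+1).$$
Average over the variables outside $A$ and apply Jensen's inequality. $\square$

For a function $g$, let $\mathrm{Inf}_i(g)$ be the expectation under $D$ of $g$ with $x_i$ set to $+1$, minus $g$ with $x_i$ set to $-1$. For the target this is the average blocked influence, and $\mathrm{Inf}_i(c)=w_i|\mathrm{Inf}_i(c)|$. Unbiasedness gives
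$$|\mathrm{Inf}_i(g)-\mathrm{Inf}_i(c)|\le err(g,c)/\alpha. \tag{5}$$
Call an input *$\zeta$-typical* if its value of $\mathbf w\cdot\mathbf x$ has probability at least $\zeta$. One small influence forces a margin between typical inputs.

**Lemma 7** *Let $\mathbf w$ have $d$ nonzero entries, including $w_i$. If $\mathbf x,\mathbf x'$ are $\zeta$-typical and $0<\mathbf w\cdot(\mathbf x-\mathbf x')\le2\sqrt{3dL}$, then*
$$c(\mathbf x)-c(\mathbf x')\le\Gamma\,|\mathrm{Inf}_i(c)|,\qquad\text{where }\ \Gamma=4(n+1)^3\zeta^{-2}e^{192\chi L/\alpha}.$$

**Proof:** Let $J$ count the agreements with $\mathbf w$ on its support, and let $J'$ omit variable $i$. Put $j_1=J(\mathbf x')$, $j_2=J(\mathbf x)$ and $f_j=f(2j+2-d)-f(2j-d)\ge0$. Then
$$c(\mathbf x)-c(\mathbf x')=\sum_{j_1\le j<j_2}f_j,\qquad|\mathrm{Inf}_i(c)|=\sum_jf_j\Pr(J'=j).$$
It suffices to show that $\Pr(J'=j)\ge1/\Gamma$ for $j_1\le j<j_2$. This is trivial if $d=1$. Otherwise, $J'$ takes some value in $\{j_1-1,j_1\}$ and some value in $\{j_2-1,j_2\}$, each with probability at least $\zeta/2$. These values enclose the required range and differ by at most $2(j_2-j_1)\le2\sqrt{3dL}$. Apply Lemma 6 with $d-1\ge d/2$ variables. $\square$

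This margin will survive randomized rounding (Raghavan and Thompson, 1987), giving a ternary vector that ranks most pairs correctly. The next lemma turns a ranking into probabilities; see Narasimhan and Agarwal (2013) for reductions of this kind. For independent inputs, let
$$R(\mathbf u)=E\big[(c(\mathbf x)-c(\mathbf x'))_+\,1[\mathbf u\cdot\mathbf x\le\mathbf u\cdot\mathbf x']\big].$$

**Lemma 8** *Some nondecreasing table with weights $\mathbf u$ has error at most $2\sqrt{R(\mathbf u)}$.*

**Proof:** For $t\in[0,1]$, let $R_t=\Pr(c(\mathbf x)>t\ge c(\mathbf x'),\ \mathbf u\cdot\mathbf x\le\mathbf u\cdot\mathbf x')$. Let $\theta_t$ be the largest integer $\theta\le n$ with $\Pr(c>t,\ \mathbf u\cdot\mathbf x\le\theta)\le\sqrt{R_t}$. By independence,
$$\Pr(c>t,\ \mathbf u\cdot\mathbf x\le\theta_t+1)\,\Pr(c\le t,\ \mathbf u\cdot\mathbf x>\theta_t)\le R_t .$$
The second factor vanishes if $\theta_t=n$, and otherwise is at most $\sqrt{R_t}$ by maximality. Hence $h'(s)=\int_0^11[s>\theta_t]\,dt$ has error at most $2\int_0^1\sqrt{R_t}\,dt\le2\sqrt{R(\mathbf u)}$. $\square$

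We also use L-Isotron (Kakade et al., 2011, Theorem 2). Suppose that inputs lie in the unit ball and $E[\sigma|\mathbf x]=F(\mathbf v\cdot\mathbf x)$, with $F$ nondecreasing and 1-Lipschitz and $\|\mathbf v\|\le W$. Under any distribution, with probability at least $0.98$, it finds a $[0,1]$-valued $g$ within mean square distance $\eta^2$ of this function, in time polynomial in $(n,W,1/\eta)$. It applies here with $W=n$, after dividing the inputs by $\sqrt n$ and interpolating $f$ linearly.

**Algorithm RoundSP$(n,\epsilon,\delta,\chi,\alpha)$**

Set $\xi=(\epsilon/10)^4$, $L=\lceil\log_2(1/\xi)\rceil$, $m=\lceil3n/\xi^2\rceil$ and $\zeta=1/(100m(n+1))$. With $\Gamma$ as in Lemma 7, set $\tau=\xi/\Gamma$ and $\eta=\min\{\alpha\tau/8,\ \xi/(100m)\}$.

1. Run L-Isotron to obtain $g$ with $err(g,c)\le\eta$.
2. Estimate all the $\mathrm{Inf}_i(g)$ within $\tau/8$, with confidence $0.98$. Form a candidate vector from the signs of the estimates, putting 0 where the absolute value is at most $\tau/2$.
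3. Draw $m$ fresh pairs of inputs. Call a pair *ordered* if $g(\mathbf x)-g(\mathbf x')>3\xi$. For each $d=1,\dots,n$, use linear programming to seek $\mathbf v\in[-1,1]^n$ with $\|\mathbf v\|_1\le d$ and $\mathbf v\cdot(\mathbf x-\mathbf x')\ge2\lceil\sqrt{3dL}\rceil$ on all ordered pairs drawn.
4. Round each solution to a candidate $\mathbf u$: independently, $u_i=\mathrm{sign}(v_i)$ with probability $|v_i|$, and $u_i=0$ otherwise.
5. Perform steps 1–4 independently $\lceil\log_2(2/\delta)\rceil$ times. Then draw $C\epsilon^{-4}(n\ln(2/\epsilon)+\ln(2/\delta))$ fresh examples. Return the candidate and nondecreasing table of least empirical square loss, with table values restricted to multiples of $1/\lceil50/\epsilon^2\rceil$. For each candidate, dynamic programming finds the best table.

**Theorem 2** *Under any $\alpha$-unbiased distribution with a $\chi$-colorable blocking graph,* **RoundSP** *returns a proper hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It uses at most $n^C(2/\epsilon)^{C\chi/\alpha}\ln(2/\delta)$ examples, and time polynomial in that number. Hence, if NP $\ne$ RP, $k\ge k_0$ and $\alpha\le\alpha_0$, the optimal exponent of $1/\epsilon$ for efficient proper learners under $\alpha$-unbiased k-blocking distributions is $\Theta(k/\alpha)$.*

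**Proof:** We first show that one pass produces, with probability at least $1/2$, a candidate with $R(\mathbf u)\le16\xi$. Steps 1 and 2 succeed with probability at least $0.96$. If $|\mathrm{Inf}_i(c)|\ge\tau$ whenever $w_i\ne0$, step 2 finds $\mathbf w$ by (5), and $R(\mathbf w)=0$.

Suppose instead that some nonzero weight has smaller influence. With probability at least $0.96$, all $2m$ inputs of step 3 are $\zeta$-typical and satisfy $|g-c|\le\xi$. Each ordered pair then has $c(\mathbf x)-c(\mathbf x')>\xi=\Gamma\tau$. Since $\mathbf w\cdot(\mathbf x-\mathbf x')$ is even, Lemma 7 shows that $\mathbf w$ is feasible when $d$ is the size of its support.

Consider the solution found for that $d$. For an ordered pair, put $\mathbf a=(\mathbf x-\mathbf x')/2$ and $t=\lceil\sqrt{3dL}\rceil\le\mathbf v\cdot\mathbf a\le d$. The rounded sum $\mathbf u\cdot\mathbf a$ has variance at most $d$, so Bernstein's inequality gives
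$$\Pr(\mathbf u\cdot\mathbf a\le0)\le\exp\Big(-\frac{t^2}{2d+2t/3}\Big)\le e^{-L}\le\xi .$$
With probability at least $0.9$, at most a fraction $10\xi$ of the $m$ pairs are ordered and have $\mathbf u\cdot\mathbf x\le\mathbf u\cdot\mathbf x'$. By Hoeffding's inequality, with probability at least $0.98$ this fraction is within $\xi$ of the true probability for all $3^n$ ternary vectors at once. Pairs that are not ordered contribute at most $3\xi+2\eta$ to $R(\mathbf u)$. Thus $R(\mathbf u)\le11\xi+3\xi+2\eta\le16\xi$.

Some pass therefore succeeds with probability at least $1-\delta/2$. By Lemma 8, and after rounding the table, step 5 then considers an $h$ with $E(h-c)^2\le err(h,c)\le0.1\epsilon^2$. The square loss $E(h-\sigma)^2$ differs from $E(h-c)^2$ by a constant independent of $h$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical losses of all ternary vectors with all permitted tables are accurate within $\epsilon^2/4$. The returned hypothesis then has $E(h-c)^2\le0.6\epsilon^2$, and so error less than $\epsilon$.

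The cost of a pass is a fixed polynomial in $n$, $1/\xi$, $1/\alpha$ and $\Gamma$, which gives the stated bounds. The last assertion follows from $\chi\le k+1$ and Theorem 1. $\square$

Running the final selection over all $3^n$ vectors learns properly from $O(n\epsilon^{-4}\ln(2/\epsilon))$ examples, at constant confidence, under any distribution. The exponent $k/\alpha$ is thus entirely a cost of computation.

## 6 FIRST ORDER MARKOV CHAINS

Theorem 1 needs $k$ to exceed a constant. If the bias is unrestricted and the hypothesis must be proper, $k=2$ is enough. A Markov chain can make a run of $m$ consecutive inputs act as a single input, whose weight is an integer between $-m$ and $m$. We use these bounds to impose constraints that the labels do not reveal.

**Theorem 3** *If there is an efficient proper learner for first order Markov chains (with transition probabilities that may depend on the position), then NP = RP. This holds even for noiseless targets and a known chain of full support.*

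**Proof:** It is NP-complete to decide whether a 3-uniform hypergraph is 2-colorable (Lovász, 1973). Add a private slack unknown to each triple. The problem becomes that of finding $\mathbf y\in\{0,1\}^N$ that satisfies equations of the form $y_{j_1}+y_{j_2}+y_{j_3}+y_{j_4}=2$. Let $A$ be their coefficient matrix. The vector $\mathbf y^*=(\frac12,\dots,\frac12)$ is always a real solution. We may assume that $N$ is large.

Suppose that the learner runs in time $(n/\epsilon)^a$, with $a\ge1$ an integer. Put $r=16a+1$ and $H=N^{r+1}$. Choose offsets $o_j$ independently and uniformly from $\{1,\dots,H\}$ for the original unknowns. Extend them to the slack unknowns so that $A\mathbf o=0$; then $|o_j|\le3H$. Let $K=2^b$, where $b$ is the least odd integer with $2^b\ge16H$.

Divide the inputs into the following runs. Given a solution $\mathbf y$, each run can be assigned ternary weights summing to the value shown.

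| Run | Length | Value |
|---|---|---|
| probe | $1$ | $-1$ |
| level $i$, two copies for each $0\le i\le b$ | $2^i$ | $(-2)^i$ |
| unknown $j$ | $K/4+o_j+1$ | $K/4+o_j+y_j$ |
| partner of $j$ | $3K/4-o_j$ | $3K/4-o_j-y_j$ |

There are at most $3N$ runs, and their total length $n$ is polynomial in $N$. The first bit of each run is $+1$ with probability $p=n^{-2}$, independently of the past. Every other bit copies its predecessor, except with probability $n^{-r-1}$. This chain does not depend on $\mathbf y$.

Call an input *clean* if every run is constant and the set $S$ of positive runs has size at most $r$. An input is clean with probability at least $1-2n^{-r}$. Take the target $c=1[\mathbf w\cdot\mathbf x\ge-\sum_iw_i]$. On a clean input it equals $1[\mathrm{val}(S)\ge0]$, where $\mathrm{val}(S)$ is the total value of the runs in $S$.

*The labels can be simulated.* We have $\mathrm{val}(S)=\kappa_S+\mathbf a_S\cdot(\mathbf o+\mathbf y)$, where $\kappa_S$ and $\mathbf a_S$ do not depend on $\mathbf o$ or $\mathbf y$, and $\|\mathbf a_S\|_1\le r$. Compute the label with $\mathbf y^*$ in place of $\mathbf y$. If $\mathbf a_S$ is in the row space of $A$, nothing changes. Otherwise $\mathbf a_S\cdot\mathbf o$ is a nonzero integer linear form in the independent offsets, so
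$$\Pr(|\kappa_S+\mathbf a_S\cdot\mathbf o|\le r)\le(2r+1)/H .$$
Outside this event, neither $\mathbf y$ nor $\mathbf y^*$ affects the sign. There are at most $(3N+1)^r$ sets $S$, so with probability $1-o(1)$ all clean inputs receive the correct label.

Run the learner with $\epsilon=p^7/8$. It draws at most $n^{16a}$ inputs, which are all clean with probability $1-o(1)$. If a solution exists, the learner therefore returns a proper $h$ of error at most $\epsilon$ with probability $0.9-o(1)$. We may take its table nondecreasing.

*The hypothesis reveals a solution.* Each clean input with $|S|\le7$ has probability at least $p^7/2$, so $|h-c|\le1/4$ on it. Let $U(S)$ be the sum of the hypothesis weights over the runs in $S$. By monotonicity there is an integer $\theta$ such that
$$\mathrm{val}(S)\ge0\iff U(S)\ge\theta\qquad\text{whenever }|S|\le7 .$$
The empty set and the probe give $-1\le U(\text{probe})<\theta\le0$. Hence $\theta=0$ and $U(\text{probe})=-1$. If $S$ consists of at most six other runs and $\mathrm{val}(S)=0$, testing it with and without the probe gives $U(S)=0$.

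A run of level 0, taken with the probe, shows that its weight is 1. The two runs of level $i$ and either run of level $i+1$ have total value zero. By induction, every run of level $i$ has weight $(-2)^i$.

Unknown $j$, its partner and a run of level $b$ also have total value zero. So the weights $U_j$ and $U'_j$ of the first two sum to $K$. Each is at most the length of its run, which forces
$$y'_j=U_j-K/4-o_j\in\{0,1\}.$$
Finally, the four unknowns of an equation, together with one run of level $b$ and one of level 1, have total value zero. Thus $\mathbf y'$ satisfies that equation. We have found a solution that can be checked, so NP = RP. $\square$

## References

Alon N. (1921 + 100 = 2021) "Explicit Expanders of Every Degree and Size", *Combinatorica* vol. 41, 447–463.

Blanc G., Koch C., Strassle C. & Tan L.-Y. (2025) "Computational-Statistical Tradeoffs from NP-hardness", arXiv:2507.13222.

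Chandrasekaran G., Gaitonde J., Moitra A. & Vasilyan A. (2026) "Low-Degree Learning from Localization Schemes", arXiv:2604.06109.

Daniely A., Linial N. & Shalev-Shwartz S. (2013) "More Data Speeds Up Training Time in Learning Halfspaces over Sparse Vectors", *NIPS 26*, 145–153.

Darroch J.N. (1964) "On the Distribution of the Number of Successes in Independent Trials", *Ann. Math. Statist.* vol. 35, 1317–1321.

Decatur S., Goldreich O. & Ron D. (2000) "Computational Sample Complexity", *SIAM J. Comput.* vol. 29, 854–879.

Dobrushin R.L. & Tirozzi B. (1977) "The Central Limit Theorem and the Problem of Equivalence of Ensembles", *Comm. Math. Phys.* vol. 54, 173–192.

Feige U. (1998) "A Threshold of ln n for Approximating Set Cover", *J. ACM* vol. 45, 634–652.

Golea M. & Marchand M. (1993) "On Learning Perceptrons with Binary Weights", *Neural Computation* vol. 5.

Kakade S., Kalai A.T., Kanade V. & Shamir O. (2011) "Efficient Learning of Generalized Linear and Single Index Models with Isotonic Regression", arXiv:1104.2018.

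Kalai A.T. & Sastry R. (2009) "The Isotron Algorithm: High-Dimensional Isotonic Regression", *Proc. COLT*.

Klivans A. & Meka R. (2017) "Learning Graphical Models Using Multiplicative Weights", *Proc. FOCS*.

Ko K. (1982) "Some Observations on the Probabilistic Algorithms and NP-hard Problems", *Inform. Process. Lett.* vol. 14, 39–43.

Koehler F., Lifshitz N., Minzer D. & Mossel E. (2024) "Influences in Mixing Measures", *Proc. STOC*; arXiv:2307.07625.

Lovász L. (1973) "Coverings and Colorings of Hypergraphs", *Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory and Computing*, 3–12.

Marchand M. & Hadjifaradji S. (1995) "Learning Stochastic Perceptrons Under k-Blocking Distributions", *NIPS 7*.

Narasimhan H. & Agarwal S. (2013) "On the Relationship Between Binary Classification, Bipartite Ranking, and Binary Class Probability Estimation", *NIPS 26*.

Papadimitriou C.H. & Yannakakis M. (1991) "Optimization, Approximation, and Complexity Classes", *J. Comput. System Sci.* vol. 43, 425–440.

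Pitt L. & Valiant L.G. (1988) "Computational Limitations on Learning from Examples", *J. ACM* vol. 35, 965–984.

Raghavan P. & Thompson C.D. (1987) "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs", *Combinatorica* vol. 7, 365–374.

Randall D. & Wilson D. (1999) "Sampling Spin Configurations of an Ising System", *Proc. SODA*, 959–960.
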